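# A Minimum Principle for nth-Order Bias Optimality in Finite Multi-chain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main results on $n$th-order bias optimality for Markov decision processes (MDPs) with finite state and action spaces and stationary deterministic policies. For every $n\ge 0$, with no assumption on chain structure or periodicity, we prove that an $n$th-bias optimal policy exists and that the policy iteration algorithm of Cao and Zhang finds one in finitely many steps. We also prove that the optimal biases of orders $0,\dots,n$ satisfy the first $n+1$ optimality equations and are determined by the first $n+2$. These results are known. The simplification lies in the comparison of policies, which we carry out by reading one linear identity at a state where the bias difference is lexicographically smallest. The proof needs neither discounting and Laurent series nor the classification of states as recurrent or transient.

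**Key Words:** Lexicographic order, Markov decision processes, minimum principle, $n$th-bias optimality, optimality equations, policy iteration.

## 1 Introduction

We show that the optimization theory for the gain, the bias and all higher-order biases of a finite multi-chain MDP follows from one elementary minimum principle. Our target is the main theorem of Cao and Zhang [4, Theorems 5, 7 and 9]: at every order $n$, their one-phase policy iteration algorithm stops at an $n$th-bias optimal policy. We also prove their two theorems on the optimality equations [4, Theorems 10 and 11].

The difficulty in this theory is to turn inequalities between actions into inequalities between the biases of policies. The earlier proofs known to us do this in one of two ways. Miller and Veinott [8, 12], following Blackwell [2], introduce a discounted problem and expand its value in a Laurent series; see also [10, Chapter 10]. Cao and Zhang avoid discounting. They derive three difference formulas involving the limiting and fundamental matrices, and determine their signs by examining the recurrent states. Section 6 compares these proofs with ours and identifies the ideas we borrow.

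Our proof is simpler in three respects. First, the comparison takes a few lines and uses only that transition probabilities are nonnegative and sum to one. Second, its only input is the Poisson equations, so no limit, matrix inverse or remainder estimate enters it. Third, it covers all orders at once, with no separate treatment of the gain, the first bias or periodic chains. We assume only elementary linear algebra and limits, and we include a proof that the biases exist.

Section 2 defines the biases and the optimality criteria. Section 3 contains the difference formula and the minimum principle. Sections 4 and 5 apply them to policy iteration and to the optimality equations. Section 6 discusses earlier work, and Section 7 closes with a summary.

## 2 Nth-Bias Optimality

Let $S=\{1,\dots,M\}$ be the state space, and let $A_i$ be the finite nonempty set of actions at state $i$. Action $a\in A_i$ earns the reward $r(i,a)$ and leads to state $j$ with probability $p_a(i,j)$. As in [4], a *policy* is an element $d$ of $D:=\prod_i A_i$. Its transition matrix and reward vector are $P_d$ and $r_d$.

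The following standard lemma serves only to define and compute the biases.

**Lemma 1** *Let $P$ be a stochastic matrix, and let $K$ and $R$ be the kernel and the range of $I-P$.*

*(a) We have $\mathbb R^M=K\oplus R$. The limit $P^*:=\lim_{N\to\infty}\frac1N\sum_{t<N}P^t$ exists and is the projection onto $K$ along $R$.*

*(b) For $y\in R$, exactly one $z\in R$ satisfies $(I-P)z=y$, and $z$ is the Cesàro sum of $\sum_{t\ge0}P^ty$.*

*Proof.* The averages in (a) fix each vector of $K$, and they send $(I-P)w$ to $(w-P^Nw)/N$, which tends to $0$. Hence $K\cap R=\{0\}$. Since $\dim K+\dim R=M$, part (a) follows, and so do the existence and uniqueness of $z$ in (b). The partial sums $\sum_{t<N}P^ty=z-P^Nz$ have Cesàro limit $z-P^*z=z$. □

The *gain* (or $0$th bias) and the *$k$th biases* of a policy $d$ are

$$
g_0^d:=P_d^*r_d,\qquad g_1^d:=\sum_{t\ge0}P_d^t(r_d-g_0^d),\qquad g_{k+1}^d:=-\sum_{t\ge0}P_d^tg_k^d\quad(k\ge1),
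$$

where the sums are taken in the Cesàro sense. By Lemma 1, $r_d-g_0^d$ lies in the range of $I-P_d$, and then each of $g_1^d,g_2^d,\dots$ exists and lies in that range. Thus $P_d^*g_k^d=0$ for $k\ge1$, and the *Poisson equations*

$$
g_{k-1}^d+g_k^d=\delta_{k1}r_d+P_dg_k^d,\qquad k\ge0,\tag{1}
$$

hold. Here $\delta$ is the Kronecker symbol. Throughout the paper, every vector with subscript $-1$ is zero.

Put $D_{-1}:=D$. For $n\ge0$, provided $D_{n-1}$ is nonempty, define

$$
g_n^*(i):=\max_{d\in D_{n-1}}g_n^d(i),\qquad D_n:=\{d\in D_{n-1}:g_n^d=g_n^*\}.
$$

The policies in $D_n$ are called *$n$th-bias optimal*. Such a policy must attain the maximum at all states simultaneously, so the nonemptiness of $D_n$ is part of what we have to prove.

We compare real sequences $s=(s_0,s_1,\dots)$ and $t=(t_0,t_1,\dots)$ lexicographically up to order $n$. Write

- $s=_nt$ if $s_k=t_k$ for $0\le k\le n$;
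- $s>_nt$ if the sequences first differ at an index $k\le n$, and $s_k>t_k$;
- $s\ge_nt$ if either of these holds.

The relation $\ge_n$ is total and transitive, and it is preserved by addition and by multiplication by nonnegative numbers. Also, $\ge_{n+1}$ implies $\ge_n$, and $>_n$ implies $>_{n+1}$.

For a sequence $u=(u_0,u_1,\dots)$ of vectors in $\mathbb R^M$, let $u(i):=(u_0(i),u_1(i),\dots)$. We write $u\ge_nv$ or $u=_nv$ when the relation holds between $u(i)$ and $v(i)$ at every state $i$. In particular, this notation applies to $g^d:=(g_0^d,g_1^d,\dots)$.

**Lemma 2** *If $d\in D_n$ and a policy $h$ satisfies $g^h\ge_ng^d$, then $h\in D_n$, and hence $g^h=_ng^d$.*

*Proof.* We have $h\in D_{-1}$. Suppose that $h\in D_{k-1}$ with $0\le k\le n$. Then $h$ and $d$ have the same biases below order $k$, so $g_k^h\ge g_k^d=g_k^*$ componentwise. Therefore $h\in D_k$. □

## 3 The Difference Formula and the Minimum Principle

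For any sequence of vectors $u$ and any $k\ge0$, define

$$
H_k^u(i,a):=\delta_{k1}r(i,a)+\sum_jp_a(i,j)u_k(j),\qquad b_k^u(i,a):=H_k^u(i,a)-u_k(i)-u_{k-1}(i).
$$

We call $b^u(i,a):=(b_0^u(i,a),b_1^u(i,a),\dots)$ the *residual* of action $a$ at state $i$. Its entries up to order $n$ depend on $u$ only through $u_0,\dots,u_n$. When $u=g^d$, we write $H^d$ and $b^d$. In this notation, (1) says that

$$
b^d(i,d(i))=0\qquad\text{for all }d\in D,\ i\in S.\tag{2}
$$

Let $h$ be a policy and put $x:=g^h-u$. By (2),

$$
b_k^u(i,h(i))=b_k^u(i,h(i))-b_k^h(i,h(i))=x_{k-1}(i)+x_k(i)-\sum_jP_h(i,j)x_k(j).
$$

Since the rows of $P_h$ sum to one, these identities combine into a single *difference formula*:

$$
\bigl(0,x_0(i),x_1(i),\dots\bigr)=b^u(i,h(i))+\sum_jP_h(i,j)\,\bigl[x(j)-x(i)\bigr].\tag{3}
$$

**Theorem 1 (Minimum principle)** *Let $n\ge0$, let $h\in D$, and let $u$ be any sequence of vectors. If $b^u(i,h(i))\ge_{n+1}0$ for all $i\in S$, then $g^h\ge_nu$. The same holds with both inequalities reversed.*

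*Proof.* Let $x=g^h-u$. Since $S$ is finite and the order is total, there is a state $i$ with $x(j)\ge_{n+1}x(i)$ for all $j$. At this state, every term on the right of (3) is $\ge_{n+1}0$. Hence $(0,x_0(i),x_1(i),\dots)\ge_{n+1}0$. Deleting the leading zero gives $x(i)\ge_n0$. Therefore $x(j)\ge_nx(i)\ge_n0$ for all $j$. For the reversed inequalities, choose a state at which $x(i)$ is largest. □

When $u=g^d$, the state $i$ is found by minimizing the gain difference, breaking ties by the bias difference, and so on. We never need to know whether it is recurrent.

The strict form of the comparison follows at once.

**Theorem 2** *Let $m\ge0$, and let $h\ne d$ be policies such that $b^d(i,h(i))>_m0$ whenever $h(i)\ne d(i)$. Then $g^h\ge_mg^d$, and $g^h(i)>_mg^d(i)$ for at least one state $i$.*

*Proof.* By (2), the residual $b^d(i,h(i))$ vanishes wherever $h(i)=d(i)$. It is therefore $\ge_{m+1}0$ at every state, and Theorem 1 gives $g^h\ge_mg^d$. If we had $g^h=_mg^d$, then $b^d(i,h(i))=_mb^h(i,h(i))=0$ for all $i$, contrary to the hypothesis. □

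## 4 Policy Iteration Algorithms

We first state the algorithms of [4] in one notation for all orders. The case $n=0$ goes back to Howard [7].

Fix $n\ge0$, and suppose that $D_{n-1}$ is nonempty. For $k<n$, let $H_k^*$ denote $H_k^u$ with $u_k=g_k^*$. The actions searched at order $n$ are

$$
F_n(i):=\{a\in A_i:\ H_k^*(i,a)=g_{k-1}^*(i)+g_k^*(i)\ \text{ for }0\le k<n\}.
$$

For $d\in D_{n-1}$, the *improving actions* at state $i$ are

$$
A_n^d(i):=\left\{a\in F_n(i):\begin{array}{l}H_n^d(i,a)>H_n^d(i,d(i)),\ \text{ or}\\[2pt] H_n^d(i,a)=H_n^d(i,d(i))\ \text{ and }\ H_{n+1}^d(i,a)>H_{n+1}^d(i,d(i))\end{array}\right\}.
$$

For $n=0$, $n=1$ and $n\ge2$, these are the sets (28), (32) and (36) of [4], respectively.

The *$n$th-Bias Optimality Policy Iteration Algorithm* has four steps.

1. Start with any $d\in D_{n-1}$.

2. (Policy evaluation) Compute $(g_n^d,g_{n+1}^d)$ as the solution $(v,w)$ of
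$$
g_{n-1}^*+v=\delta_{n1}r_d+P_dv,\qquad v+w=\delta_{n0}r_d+P_dw,\qquad P_d^*w=0.
$$

3. (Policy improvement) At each state $i$, let $h(i)$ be any element of $A_n^d(i)$. If this set is empty, let $h(i)=d(i)$.

4. If $h=d$, output $d$. Otherwise replace $d$ by $h$ and repeat from step 2.

For $d\in D_{n-1}$, the pair $(g_n^d,g_{n+1}^d)$ solves the system in step 2 by (1). There is no other solution. Indeed, in the notation of Lemma 1 with $P=P_d$, the difference $(v',w')$ of two solutions has $v'\in K\cap R=\{0\}$, and then $w'\in K\cap R=\{0\}$.

**Theorem 3 (Main theorem)** *For every $n\ge0$, the set $D_n$ is nonempty. For any initial policy in $D_{n-1}$ and any choices in step 3, the algorithm stays in $D_{n-1}$, terminates, and outputs an $n$th-bias optimal policy.*

*Proof.* By induction on $n$, we may assume that $D_{n-1}$ is nonempty. Every $d\in D_{n-1}$ has $g_k^d=g_k^*$ for $k<n$, and (2) gives $b_k^d(i,a)=H_k^d(i,a)-H_k^d(i,d(i))$. For such $d$, the definitions above therefore read

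$$
F_n(i)=\{a\in A_i:b^d(i,a)=_{n-1}0\},\qquad A_n^d(i)=\{a\in F_n(i):b^d(i,a)>_{n+1}0\}.\tag{4}
$$

By (2) and (4), every policy in $D_{n-1}$ takes its actions from the sets $F_n(i)$.

Suppose that an iteration replaces $d\in D_{n-1}$ by $h\ne d$. By (4) and Theorem 2, we have $g^h\ge_{n+1}g^d$, strictly at some state. Lemma 2, applied at order $n-1$, gives $h\in D_{n-1}$. The strict increase prevents any policy from being visited twice. As $D$ is finite, the algorithm terminates.

Let $d$ be the output. Since $d(i)\notin A_n^d(i)$, termination means that all the sets $A_n^d(i)$ are empty. Take any $h\in D_{n-1}$. Then $h(i)\in F_n(i)$, so (4) gives $b^d(i,h(i))\le_{n+1}0$ for all $i$. By Theorem 1, $g^h\le_ng^d$. The two policies have the same biases below order $n$, so $g_n^h\le g_n^d$ componentwise. Hence $d\in D_n$. □

The proof also gives the monotonicity statements [4, Theorems 4, 6 and 8]. For consecutive policies $d\ne h$, we have $g_n^h\ge g_n^d$. If these vectors are equal, then $g_{n+1}^h\ge g_{n+1}^d$, strictly in some component.

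## 5 Bias Optimality Equations

The *bias optimality equation of order $k$*, for unknown vectors $u_0,u_1,\dots$, is

$$
u_{k-1}(i)+u_k(i)=\max_{a\in E_k(i)}H_k^u(i,a),\qquad i\in S,\tag{5}
$$

where $E_0(i):=A_i$ and $E_{k+1}(i)$ is the set of maximizers in (5). These are equations (38)–(40) of [4]. When only finitely many vectors $u_k$ are given, we set the others to zero.

Equation (5) says that $\max_{a\in E_k(i)}b_k^u(i,a)=0$. Maximizing one entry after another in this way computes a lexicographic maximum. Consequently, the equations of orders $0,\dots,m$ hold if and only if, at every state $i$,

$$
b^u(i,a)\le_m0\ \text{ for all }a\in A_i,\qquad b^u(i,a)=_m0\ \text{ for some }a\in A_i.\tag{6}
$$

In that case, $E_{m+1}(i)$ consists of the actions with $b^u(i,a)=_m0$.

**Theorem 4** *For every $n\ge0$, the vectors $g_0^*,\dots,g_n^*$ satisfy the equations of orders $0,\dots,n$.*

*Proof.* Take $d\in D_n$. We verify (6) for $u=g^d$ and $m=n$. The action $d(i)$ has zero residual by (2). Suppose that $b^d(i,a)>_n0$ for some $i$ and $a$, and obtain $h$ from $d$ by changing the action at $i$ to $a$. Theorem 2 gives $g^h\ge_ng^d$, strictly at some state. This contradicts Lemma 2. □

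**Theorem 5** *Let $n\ge0$. If $u_0,\dots,u_{n+1}$ satisfy the equations of orders $0,\dots,n+1$, then $u_k=g_k^*$ for $0\le k\le n$. Moreover, every policy $h$ with $h(i)\in E_{n+2}(i)$ for all $i$ is $n$th-bias optimal.*

*Proof.* Take such a policy $h$, and take $d\in D_n$. By (6), we have $b^u(i,d(i))\le_{n+1}0$ and $b^u(i,h(i))=_{n+1}0$ for all $i$. Theorem 1 gives

$$
g^d\le_nu\le_ng^h.
$$

By Lemma 2, $h\in D_n$ and $g^h=_ng^d$. Hence $u=_ng^d$. □

## 6 Discussions

The closest earlier proof, and the shortest known to us, is the series argument of Miller and Veinott [8, 12]. In our notation it runs as follows. For an interest rate $\rho>0$, put

$$
R_d(\rho):=[(1+\rho)I-P_d]^{-1},\qquad w^d(\rho):=\rho R_d(\rho)r_d.
$$

For small $\rho$, one shows that

$$
w^d(\rho)=\sum_{k\ge0}\rho^kg_k^d,\qquad w^h(\rho)-w^d(\rho)=R_h(\rho)\sum_{k\ge0}\rho^k\,b_k^d(\cdot,h(\cdot)).
$$

To compare policies in this way, one must

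1. show that $R_h(\rho)$ exists and is nonnegative;
2. establish the expansion, by proving convergence or bounding a remainder, and identify its coefficients with the biases;
3. convert lexicographic inequalities into inequalities for small $\rho$, and then convert them back;
4. at a finite order $n$, control the effect of $R_h(\rho)$, whose norm is $1/\rho$, on an error of size $O(\rho^{n+2})$.

The choice of one state in Theorem 1 replaces all four steps. The rest of our argument constructs the biases and unwinds the definitions, which a series proof of these theorems must also do. Blackwell's argument with rational functions [2] is a short route to the existence of an optimal policy. However, it needs step 2 to yield a statement about higher-order biases, and it does not establish the convergence of the algorithm. The series method remains in use; see, for example, [1, Section 5.1].

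The proof of Cao and Zhang [4] solves the Poisson equations for the bias differences. This introduces $P_h^*$ and $(I-P_h+P_h^*)^{-1}$, and the signs of the resulting terms are then found by separating recurrent from transient states. The recent treatment of communicating models in [3, Appendix B] also makes this separation, after an aperiodicity transformation. We follow [4] in working from a difference formula without discounting, but we leave the formula unsolved. Identity (3) and Theorem 1 take the place of Lemmas 1 and 2 and Theorems 1–3 of [4], and of the case analysis in its two appendices.

Several of our ingredients are borrowed. The residual sequences and their lexicographic comparison come from [8, 12], as do, in substance, the statements of Theorem 1 for $u=g^d$ and of Theorem 2. Hordijk, Dekker and Kallenberg [6] work in an ordered field of rational functions. Dekker and Hordijk [5] use a positivity property of operators on a lexicographically ordered space of Laurent series. Schweitzer [11] solves MDP functional equations by lexicographically maximizing the components of a return vector. Finally, evaluating an equation at an extremal state is the classical discrete maximum principle. It is familiar for discounted problems and is related to Odoni's bounds on the gain [9].

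In the language of series, the shift on the left of (3) is multiplication by $\rho$. Our contribution is the observation that the extremal-state argument applies directly to the truncated bias sequences, so that the series and the resolvent can be dropped. We are not aware of an earlier proof of the multi-chain theorems by this argument.

## 7 Conclusion

For finite MDPs and stationary deterministic policies, one minimum principle yields the existence of $n$th-bias optimal policies, the finite convergence of one-phase policy iteration, and both theorems on the optimality equations. The leading zero in (3) also shows why optimality at order $n$ is certified by a test at order $n+1$.

The argument uses the finiteness of $S$ to select an extremal state. For countable state spaces, and for conclusions about discounted values themselves, the series method gives results that we have not addressed.
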